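# Asymptotic Normality at All Threshold Levels for Two-Sample Covariance Thresholding under Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guo and Qiu (2019) compare two $p$-dimensional covariance matrices by summing the squared standardized differences that exceed $4s\log p$. They prove asymptotic normality under the null hypothesis for $s>1/2-\xi/4$ when $n\asymp p^{\xi}$, and for $s>1/2$ when $\log p\asymp n^{\varpi}$ with $\varpi<1/5$. We prove it for every $s\in(0,1)$ whenever $\log p=o(n)$. The coordinates are assumed nondegenerate, sub-Gaussian and geometrically $\beta$-mixing, and the sample sizes at most polynomial in $p$. The standardization uses truncated moments, which may be replaced by exact ones for Gaussian data. When the correlations are also bounded away from $\pm1$, we obtain three more results. For $n\asymp p^\xi$, the known variance formula holds for $s>1/2-\xi/2$, and this bound cannot be lowered. A standardization computed from permuted columns is valid at every level. With the resulting centering, the multi-level statistic has a Gumbel limit over any compact interval of levels in $(0,1)$, provided $\log p=O(n^\varpi)$ with $\varpi<1/3$.

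## 1. Introduction

Whether two populations share a covariance matrix is a basic question in multivariate analysis. In high dimensions, the $\ell_2$-test of Li and Chen (2012) is suited to many small differences, and the maximum test of Cai, Liu and Xia (2013) to a few large ones. Differences that are both few and small call for thresholding. For means, this approach was developed by Donoho and Jin (2004), Delaigle, Hall and Jin (2011) and Zhong, Chen and Xu (2013).

Chen, Guo and Qiu (2019), hereafter CGQ, carried thresholding over to covariance matrices; see also Chen, Guo and Qiu (2023). Their main theorem is a central limit theorem for the statistic $T_n(s)$ with threshold $4s\log p$. It needs $s>1/2-\xi/4$ if $n\asymp p^\xi$, and $s>1/2$ if $\log p\asymp n^\varpi$ with $\varpi<1/5$. Their test also presupposes an accurate estimate of the null mean, and their explicit estimate is justified only for $s>1-\xi/2$. Excluding the low levels raises the detection boundary.

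Chen, Qiu and Zhang (2023) used the same blocking and coupling method in the one-sample problem, and Qiu and Guo (2024) treated precision matrices. Their tests attain the minimax boundary on part of the parameter range. For independent Gaussian coordinates, Zhao and Ma (2026) proved normality for the sum of a fixed fraction of the largest squared sample correlations. We know of no earlier limit theorem for $T_n(s)$ that covers all levels.

This paper removes the restriction on the level. Under the moment and mixing assumptions of CGQ, and with sample sizes at most polynomial in $p$, Theorem 1 gives normality for all $s\in(0,1)$ and $\log p=o(n)$. It is the variance that can change at low levels. With correlations bounded away from $\pm1$ and $n\asymp p^\xi$, Proposition 1 shows that $1/2-\xi/2$ is the exact worst-case cutoff for the variance formula of CGQ. Under the same correlation condition, Theorems 2 and 3 give tests that need no unverified estimate of the mean.

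The proofs use cumulants. A joint cumulant of thresholded entries is indexed by a graph on the columns, and we bound it along a spanning tree, in the spirit of Féray (2018). At low levels this controls only cumulants of high order, which suffices by a theorem of Janson (1988). To center the statistic, we subtract copies in which one column of each pair has its rows permuted. This cancels both the mean and the Hájek projection. Resampling has been used before to calibrate higher criticism, by Delaigle et al. (2011) and Stoepker et al. (2020).

Section 2 sets out the notation. Sections 3 and 4 treat the thresholding statistic and the tests, Section 5 studies power, and Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. Preliminary

Let $\mathbf X_1,\dots,\mathbf X_{n_1}$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}$ be independent i.i.d. samples in $\mathbb R^p$. Population $g\in\{1,2\}$ has means $\mu_{gi}$, covariance matrix $\Sigma_g=(\sigma_{ijg})$ and correlations $\rho_{ijg}$. The null hypothesis is
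$$H_0:\Sigma_1=\Sigma_2,$$
under which the two distributions may still differ. Put
$$N=n_1+n_2,\qquad n=n_1n_2/N,\qquad q=p(p+1)/2,\qquad \ell=\log p.$$

Let $\theta_{ij1}=\operatorname{Var}\{(X_{ki}-\mu_{1i})(X_{kj}-\mu_{1j})\}$. Let $\hat\sigma_{ij1}$ and $\hat\theta_{ij1}$ be the empirical mean and variance, with divisor $n_1$, of the products $(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)$. Define the same quantities for the second sample, and set
$$F_{ij}=\frac{\hat\sigma_{ij1}-\hat\sigma_{ij2}}{(\hat\theta_{ij1}/n_1+\hat\theta_{ij2}/n_2)^{1/2}},\qquad M_{ij}=F_{ij}^2,$$
with $M_{ij}=\infty$ if the denominator vanishes.

Stack the samples in an $N\times p$ matrix $(Z_{ki})$ with columns $Z_1,\dots,Z_p$. Then $F_{ij}=F(Z_i,Z_j)$ for a symmetric function $F$. This function is unchanged when both arguments undergo the same permutation of rows within samples. We write $\phi$ and $\bar\Phi$ for the standard normal density and survival function.

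## 3. Thresholding statistics at all levels

The statistic of CGQ is
$$T_n(s)=\sum_{1\le i\le j\le p}M_{ij}\,\mathbb I(M_{ij}>4s\ell),\qquad 0<s<1.$$
The populations may change with $p$, but the constants in the following assumptions may not.

**Assumption 1.** $p\to\infty$, $\log p=o(n)$ and $\log N=O(\log p)$.

**Assumption 1A.** Assumption 1 holds and $\log p=O(n^\varpi)$ for some $\varpi\in(0,1/3)$.

**Assumption 1B.** Assumption 1 holds and $n\asymp p^\xi$ for some $\xi>0$.

**Assumption 2.** For some $\tau>0$, we have $\tau<\sigma_{iig}<\tau^{-1}$ and $\theta_{ijg}>\tau$ for all $i,j,g$.

**Assumption 3.** For some $c,C>0$, we have $Ee^{c(X_{ki}-\mu_{1i})^2}\le C$ and $Ee^{c(Y_{ki}-\mu_{2i})^2}\le C$ for all $i$.

**Assumption 4.** For some $\rho_0>0$, we have $|\rho_{ijg}|\le1-\rho_0$ whenever $i\ne j$.

**Assumption 5.** After a common, unknown reordering, the coordinates of $\mathbf X_1$ and of $\mathbf Y_1$ are $\beta$-mixing, with coefficients at most $C\gamma^h$ at lag $h$ for some $\gamma<1$.

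Assumptions 2, 3 and 5 are those of CGQ, and Assumption 4 is the first half of theirs. Assumption 1B implies Assumption 1A.

These assumptions do not make $ET_n(s)$ finite. Consider i.i.d. coordinates with
$$P(Z_{ki}=0)=\vartheta,\qquad P(Z_{ki}=1)=P(Z_{ki}=-1)=(1-\vartheta)/2,\qquad 0<\vartheta<1.\tag{3.1}$$
For even sample sizes, $F_{ij}$ then has a zero denominator and a nonzero numerator with positive probability. We therefore let $\mu_n(s)$ and $\sigma_n^2(s)$ be the mean and variance of
$$T_n^\circ(s)=\sum_{i\le j}M_{ij}\,\mathbb I(4s\ell<M_{ij}\le10\ell).$$
Under $H_0$, this equals $T_n(s)$ with probability tending to one.

With $x_s=(4s\ell)^{1/2}$, the variance formula of CGQ is
$$\tilde\sigma^2(s)=2q\int_{x_s}^\infty y^4\phi(y)\,dy=q\{2(x_s^3+3x_s)\phi(x_s)+6\bar\Phi(x_s)\}.$$

**Proposition 1.** *Let $s\in(0,1)$ and suppose $H_0$ holds.*

*(a) Under Assumptions 2–5, $\sigma_n^2(s)/\tilde\sigma^2(s)\to1$ if either Assumption 1A holds and $s>1/2$, or Assumption 1B holds and $s>1/2-\xi/2$.*

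*(b) Let $n_1=n_2\asymp p^\xi$ with $0<\xi<1$, and let $s<1/2-\xi/2$. If $\vartheta>0$ is a sufficiently small constant, the population (3.1) satisfies Assumptions 2–5 and $\sigma_n^2(s)/\tilde\sigma^2(s)\to\infty$.*

Normality holds on both sides of this cutoff. The following is our main result.

**Theorem 1.** *Under $H_0$ and Assumptions 1, 2, 3 and 5, for every $s\in(0,1)$,*
$$\frac{T_n(s)-\mu_n(s)}{\sigma_n(s)}\xrightarrow{d}N(0,1).$$
*If $\max_{i,j}EM_{ij}^3\le p^C$ for some $C$, as is the case for Gaussian populations, then $\mu_n(s)$ and $\sigma_n^2(s)$ may be replaced by the mean and variance of $T_n(s)$.*

Both ranges are essentially the largest possible. For $s>1$, Lemma 1(b) below shows that $T_n(s)=0$ with probability tending to one. If $\log p\ge cn$ for a fixed $c>0$, take $n_1=n_2$ and (3.1) with $\vartheta^4>e^{-c}$. Then, with probability tending to one, some column is identically zero and its standardized differences are $0/0$.

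## 4. Multi-thresholding test

In the setting of Proposition 1(b), Theorem 1 shows that no nonrandom centering makes $T_n(s)/\tilde\sigma(s)$ tight. We use a random one.

Fix an odd integer $m\ge3$ and put $c_m=m/(m-1)$. Split each sample into groups of $m$ rows, with fewer than $m$ rows left over. Let $\Pi$ be the permutation that shifts each group cyclically and fixes the leftover rows. For $u=0,\dots,m-1$, define
$$Z_j^{(u)}=(Z_{\Pi^uk,\,j})_{k\le N},\qquad M_{ij}^{(u)}=F^2(Z_i,Z_j^{(u)}).$$
Let $T_n^{(u)}(s)$ be $T_n(s)$ computed from the $M_{ij}^{(u)}$, and set
$$\hat\mu(s)=\frac1{m-1}\sum_{u=1}^{m-1}T_n^{(u)}(s),\qquad
\hat\sigma^2(s)=\frac{c_m}{m-1}\sum_{u=1}^{m-1}\sum_{i\le j}(M_{ij}^{(u)})^2\,\mathbb I(M_{ij}^{(u)}>4s\ell).$$
Since $M_{ji}^{(u)}=M_{ij}^{(m-u)}$, these do not depend on the order of the coordinates.

**Theorem 2.** *Under $H_0$ and Assumptions 1–5, for any fixed distinct $s_1,\dots,s_k\in(0,1)$,*
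$$\left(\frac{T_n(s_a)-\hat\mu(s_a)}{\hat\sigma(s_a)}\right)_{a\le k}\xrightarrow{d}N(0,I_k).$$

This gives a single level test of the correct asymptotic size at every level, when $\log p=o(n)$. To combine the levels, fix $0<s_*<s^*<1$ and put
$$\mathcal V_n=\sup_{s_*\le s\le s^*}\frac{T_n(s)-\hat\mu(s)}{c_m^{1/2}\,\tilde\sigma(s)}.$$

**Theorem 3.** *Under $H_0$ and Assumptions 1A and 2–5,*
$$P(a_p\mathcal V_n-b_p\le x)\to\exp(-e^{-x}),$$
*where $a_p=(2\log\ell)^{1/2}$ and $b_p=2\log\ell+\frac12\log\log\ell-\frac12\log\pi+\log(s^*-s_*)$.*

The test that rejects when
$$\mathcal V_n>(q_\alpha+b_p)/a_p,\tag{4.1}$$
with $q_\alpha$ the upper $\alpha$ quantile of the Gumbel law, thus has asymptotic size $\alpha$. The normalizing constants are those in Theorem 2 of CGQ, but $s_*$ may now be any positive number below $s^*$.

## 5. Power and detection boundary

Put $d_{ij}=(\sigma_{ij1}-\sigma_{ij2})/(\theta_{ij1}/n_1+\theta_{ij2}/n_2)^{1/2}$. The detection boundary for sparse normal means (Ingster, 1997; Donoho and Jin, 2004) is
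$$\rho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}$$

**Proposition 2.** *Let Assumptions 1, 2, 3 and 5 hold, and let $\beta\in(1/2,1)$ and $r>\rho(\beta)$. Suppose that $|d_{ij}|\ge(4r\ell)^{1/2}$ for at least $\lfloor q^{1-\beta}\rfloor$ pairs $i\le j$. If $s_*$ and $1-s^*$ are small enough, depending only on $(\beta,r)$, then the power of (4.1) tends to one.*

The boundary obtained by CGQ lies strictly above $\rho(\beta)$ for $\beta<5/8-\xi/16$, where $\xi=0$ stands for exponential growth. Under the assumptions of Theorem 3, the test (4.1) closes this gap and keeps its size.

## 6. Discussion

The centering $\hat\mu$ multiplies the variance $\tilde\sigma^2$ by $c_m$, which is close to one for large $m$, and multiplies the computation by $m$.

Several questions are left open. Proposition 1 does not cover $s=1/2-\xi/2$, and we have not shown that its bound $1/2$ is sharp under exponential growth. The example in part (b) is a lattice distribution, so the variance formula may hold on a wider range for smooth populations. Theorem 3 is proved only for $\varpi<1/3$. Proposition 2 concerns the power of one test, and we prove no minimax lower bound.

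## 7. Appendix

Assumptions 1, 2, 3 and 5 are in force throughout. We take the means to be zero and the coordinates to be in mixing order. Fix $\eta\in(0,1/2)$ so that the levels of interest lie in $[\eta,1-\eta]$. The positive constants $C,c$ may change from line to line, and all error terms are uniform in the column indices. The permutation $\Pi$ is also used as a tool in proving Theorem 1, where one may take $m=3$.

We use the following form of Cramér's theorem (Saulis and Statulevičius, 1991, Theorem 3.1). Let $\zeta_k$ be independent and centered, with $\sum E\zeta_k^2=1$ and $|E\zeta_k^j|\le j!\,\epsilon^{j-2}E\zeta_k^2$ for $j\ge3$. Then, for $y\ge0$ with $(1+y^3)\epsilon\to0$,
$$P\Big(\Big|\sum\zeta_k\Big|>y\Big)=2\bar\Phi(y)\{1+O((1+y^3)\epsilon)\}.\tag{A.1}$$

### A.1. Tails of one entry

Put $\delta=(\ell/n)^{1/2}\to0$. Let $w_k=\sqrt n/n_1$ in the first sample and $w_k=-\sqrt n/n_2$ in the second. Then $\sum w_k^2=1$ and $|w_k|\le n^{-1/2}$.

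Consider a shift $u$ and two columns $Z_i,Z_j$, which either have their true joint law or have been made independent. Put
$$\chi_k=Z_{ki}Z_{\Pi^uk,j},\qquad v=\sum_kw_k^2\operatorname{Var}\chi_k\asymp1,$$
$$U=v^{-1/2}\sum_kw_k(\chi_k-E\chi_k),\qquad d=v^{-1/2}\sum_kw_kE\chi_k.$$
Since $m$ is odd, the sets $\{k,\Pi^uk\}$ are distinct, so the $\chi_k$ are uncorrelated and $\operatorname{Var}U=1$. The orbits of $\Pi$ contribute independent sub-exponential summands to $U$. Expanding their cumulant generating functions gives
$$\log Ee^{tU}=t^2/2+O(\delta\ell)\qquad\text{for }t=O(\sqrt\ell).\tag{A.2}$$
For $F=F(Z_i,Z_j^{(u)})$, with $\hat\theta_1,\hat\theta_2$ computed from these two columns, we have
$$F=\hat v^{-1/2}\{v^{1/2}(U+d)-\sqrt n(\bar X_i\bar X_j-\bar Y_i\bar Y_j)\},\qquad \hat v=n\hat\theta_1/n_1+n\hat\theta_2/n_2.\tag{A.3}$$
Call the pair *null* if $H_0$ holds, or $u\ne0$, or the columns are independent. For a null pair, $|d|\le Cn^{-1/2}$.

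**Lemma 1.**

*(a) For a null pair and any fixed $A$, $|F|\le|U|+C\delta\sqrt\ell$ outside an event of probability $p^{-A}$. Under Assumption 1A, also $|F-U|\le C\delta\sqrt\ell$ outside such an event.*

*(b) For a null pair, $P(F^2>4s\ell)\le p^{-2s+o(1)}$ uniformly for bounded $s\ge0$.*

*(c) Under Assumption 1A, for independent columns, $P(|F|>y)=2\bar\Phi(y)\{1+O(\delta\ell)\}$ uniformly for $0\le y\le\sqrt{10\ell}$.*

*(d) Fix $s\in(0,1)$. For independent columns, $P(4s\ell<F^2\le10\ell)\ge p^{-2s-o(1)}$. Under the true law, $|d_{ij}|\ge\sqrt{4r\ell}$ implies $P(M_{ij}>4s\ell)\ge p^{-2(\sqrt s-\sqrt r)_+^2-o(1)}$.*

*Proof.* (a) Apply Bernstein's inequality over the orbits. Outside an event of the stated size, the column means, the column variances and the average of the $\chi_k$ in each sample are within $C\delta$ of their population values. By Minkowski's inequality, $\hat\theta_g^{1/2}$ then differs by at most $C\delta$ from the empirical standard deviation of the $\chi_k$ in sample $g$.

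Independent nonnegative variables $A_l$ satisfy
$$P\Big\{\sum(A_l-EA_l)\le-t\Big\}\le\exp\Big\{-t^2\Big/\Big(2\sum EA_l^2\Big)\Big\}.$$
Taking $A_l$ to be the orbit sums of $\chi_k^2$ in sample $g$, and $t=Cn_g\delta$, gives $\hat v\ge v-C\delta$.

These $A_l$ have tails at most $Ce^{-c\sqrt t}$. Their upper deviation probability is therefore at most $2\exp\{-c\min(t^2/n_g,\sqrt t)\}$ (Götze, Sambale and Sinulis, 2021). If $n\ge\ell^3$, this gives $\hat v\le v+C\delta$ as well. Finally, (A.2) gives $|U|\le C\sqrt\ell$ outside an event of the stated size. Now use (A.3).

(b) Combine (a), (A.2) and Chernoff's bound.

(c) For independent columns, the law of $F$ does not depend on $u$. Take $u=0$ and combine (a) with (A.1) for $\epsilon=Cn^{-1/2}$.

(d) Take $u=0$ and tilt the law by $e^{tU}/Ee^{tU}$, where $t=O(\sqrt\ell)$. The rows remain i.i.d. within each sample, and their moments of any fixed order change by $O(\delta)$. Under the tilted law, Chebyshev's inequality gives
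$$U=t+o_P(\sqrt\ell),\qquad \hat v/v\to1,\qquad \sqrt n(|\bar X_i\bar X_j|+|\bar Y_i\bar Y_j|)=O_P(\delta\sqrt\ell).$$
Hence $F=(t+d)\{1+o_P(1)\}+o_P(\sqrt\ell)$.

Any event whose tilted probability tends to one can be intersected with $\{|U-t|=o(\sqrt\ell)\}$. By (A.2), its original probability is then at least $\exp\{-t^2/2-o(\ell)\}$. For the first claim take $t=2(\sqrt s+\epsilon)\sqrt\ell$. For the second take $|t|=2\{(\sqrt s-\sqrt r)_++\epsilon\}\sqrt\ell$, with the sign of $d=d_{ij}$. Then let $\epsilon\downarrow0$. ∎

The upper bound persists when one column is fixed at a typical value.

**Lemma 2.** *There are $\Pi$-invariant sets $G_j\subset\mathbb R^N$ with $P(Z_j\notin G_j)\le p^{-10}$ such that, uniformly in $i$, $j$, $z\in G_j$ and $s\in[0,1]$,*
$$P\{F^2(Z_i,z)>4s\ell\}\le p^{-2s+o(1)}.\tag{A.4}$$
*Under Assumption 1B, also $P\{|F(Z_i,z)|>y\}=2\bar\Phi(y)\{1+O(\ell^2n^{-1/2})\}$ for $0\le y\le\sqrt{10\ell}$.*

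*Proof.* Use the notation above for independent columns and $u=0$. Let $G_j$ consist of the $z$ that satisfy, for every $i$,
$$\max_k|z_k|\le C\sqrt\ell,\qquad \sum_kw_k^2z_k^2\min(1,\delta|z_k|)\le C\delta,\qquad \Big|\sum_kw_k^2z_k^2\operatorname{Var}Z_{ki}-v\Big|\le C\delta,$$
and for which the bounds of Lemma 1(a) fail at $(Z_i,z)$ with probability at most $p^{-10}/N$.

These conditions are invariant under permutations within samples. At $z=Z_j$, the two sums have independent sub-exponential terms and means $O(\delta)$ and $v$. Bernstein's inequality handles them. The maximum is handled by the sub-Gaussian tails, and the last condition by Markov's inequality and Lemma 1(a) with $A$ large. A union bound gives $P(Z_j\notin G_j)\le p^{-10}$.

By Assumption 3, for every real $a$,
$$\log Ee^{aZ_{ki}}\le\tfrac12a^2\operatorname{Var}Z_{ki}+Ca^2\min(1,|a|).$$
So for $z\in G_j$, the sum $U=v^{-1/2}\sum w_kz_kZ_{ki}$ obeys the upper bound in (A.2). Chernoff's bound gives (A.4). The last claim follows from (A.1) with $\epsilon=C\delta$, since $\operatorname{Var}U=1+O(\delta)$. ∎

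### A.2. Decoupling and cumulants

Put $K=2\lceil\ell^{13}\rceil$ and $H=\lceil K\ell^2\rceil$. Call $e=(i,j)$ *far* if $j-i>2KH$, and *near* if $0\le j-i\le2KH$. Sums over $e$ run over far pairs.

Given at most $2K$ indices, sort them and cut at each gap larger than $H$. Call the pieces *clusters*. Each has diameter less than $2KH$, so the two ends of a far pair lie in different clusters. Write $P^*$ and $E^*$ for the law under which the clusters of columns are independent and keep their own distributions.

The $\beta$-mixing coefficient is the total variation distance between a joint law and the product of its marginals, and this distance is subadditive over independent rows. Hence $P^*$ is within $CKN\gamma^H\le p^{-10K}$ of the true law.

Joint cumulants are given by a sum over partitions $\mathcal B$ of $\{1,\dots,k\}$:
$$\kappa(A_1,\dots,A_k)=\sum_{\mathcal B}(-1)^{|\mathcal B|-1}(|\mathcal B|-1)!\prod_{B\in\mathcal B}E\prod_{a\in B}A_a.\tag{A.5}$$
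The absolute values of the coefficients sum to at most $k^{2k}$. Suppose $k\le K$ and each $A_a$ is bounded by $\ell^3$ and depends on two columns. Then passing to $P^*$ changes a sum of $p^{2k}$ such cumulants by at most $p^{-K}$. We use this without further comment.

For $e=(i,j)$, let $\mathcal G_e=\{Z_i\in G_i,\ Z_j\in G_j\}$, and define
$$h_e^{u,s}=M_e^{(u)}\,\mathbb I(4s\ell<M_e^{(u)}\le10\ell)\,\mathbb I(\mathcal G_e),\qquad f_e^s=h_e^{0,s}-\frac1{m-1}\sum_{u\ne0}h_e^{u,s},$$
$$R(s)=\sum_eh_e^{0,s},\qquad W(s)=\sum_ef_e^s,\qquad V(s)=\sum_eE^*(h_e^{0,s})^2.$$
Lemma 1(b) and (d) give $V(s)=p^{2-2s+o(1)}$. The law of each column and each set $G_j$ are $\Pi$-invariant, so
$$E^*(f_e^s\mid Z_i)=E^*(f_e^s\mid Z_j)=0.\tag{A.6}$$
In particular, $|EW(s)|\le p^{-K}$. Finally, put
$$\nu(I)=\sum_eP^*(M_e\in I,\ \mathcal G_e),\qquad \Lambda_s=\max(1,p^{1-2s})\le p^{1-s-\eta}.$$
Lemmas 3 and 4 do not require $H_0$.

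**Lemma 3.** *There is a sequence $\epsilon_p\to0$ such that the following hold for all $k\le K$ and all levels in $[\eta,1-\eta]$.*

*(a) If $I\subset(4s\ell,10\ell]$ is an interval and $0\le\varphi\le\ell^3\,\mathbb I_I$, then*
$$\Big|\kappa_k\Big(\sum_e\varphi(M_e^{(u)})\,\mathbb I(\mathcal G_e)\Big)\Big|\le p^{k\epsilon_p}\{1+\nu(I)\}\Lambda_s^{k-1}.$$

*(b) For $k\ge2$,*
$$|\kappa(W(s_1),\dots,W(s_k))|\le p^{k\epsilon_p-\eta(k-2)}\prod_{a=1}^kp^{1-s_a}.$$

*Proof.* Expand the cumulant over tuples $(e_1,\dots,e_k)$ and pass to $P^*$. Each tuple defines a loopless multigraph $\Gamma$, whose $n_\Gamma$ vertices are the clusters and whose edges are the $e_a$. The cumulant vanishes unless $\Gamma$ is connected, in which case $2\le n_\Gamma\le k+1$.

Given $e_1$, there are at most $p^{n_\Gamma-2}(CK^2H)^{2k}$ tuples with $n_\Gamma$ clusters. To see this, choose one index in each cluster not met by $e_1$, and then a cluster and an offset for every endpoint. All factors of the form $\ell^{Ck}$ will be absorbed in $p^{k\epsilon_p}$.

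For arbitrary shifts $u_a$, let $\mathcal E_a=\mathcal G_{e_a}\cap\{M_{e_a}^{(u_a)}>4s_a\ell\}$. For every forest $\mathcal F$ in $\Gamma$,
$$P^*\Big(\bigcap_{a\in\mathcal F}\mathcal E_a\Big)\le\prod_{a\in\mathcal F}p^{-2s_a+o(1)}.\tag{A.7}$$
Indeed, the column at a leaf is independent of all the other columns used by $\mathcal F$. Condition on those columns, apply (A.4) to the leaf edge, delete that edge and repeat.

(a) Choose a spanning tree $\mathcal T$ containing $e_1$. In each block $B$ of (A.5), bound the factors outside $\mathcal T$ by $\ell^3$, and apply the leaf argument to the forest $B\cap\mathcal T$. In the block containing $e_1$, the leaves can be deleted so that $e_1$ remains last. The cumulant of the tuple is thus at most
$$p^{k\epsilon_p}\,P^*(M_{e_1}\in I,\ \mathcal G_{e_1})\,p^{-2s(n_\Gamma-2)}.$$
Sum over tuples and use $p^{(1-2s)(n_\Gamma-2)}\le\Lambda_s^{k-1}$.

(b) If $\Gamma$ is a tree, it has a leaf. By (A.6), the block containing the leaf edge has expectation zero in every partition, so the cumulant vanishes.

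Otherwise, choose a spanning tree $\mathcal T$ containing an edge $a_1$ whose level is largest, and choose an edge $a_0\notin\mathcal T$. Use $|f_e^s|\le\sum_uh_e^{u,s}$ and (A.7) in (A.5). The cumulant of the tuple is at most $p^{k\epsilon_p}\prod_{a\in\mathcal T}p^{-2s_a}$.

There are at most $(k+1)^{2k}$ labelled graphs for each value of $n_\Gamma$, and at most $p^{n_\Gamma+k\epsilon_p}$ tuples for each graph. Since $n_\Gamma=|\mathcal T|+1$, the exponent of $p$ relative to $\prod p^{1-s_a}$ is
$$n_\Gamma-2\sum_{a\in\mathcal T}s_a-\sum_{a=1}^k(1-s_a)=1-\sum_{a\in\mathcal T}s_a-\sum_{a\notin\mathcal T}(1-s_a).$$
The edges $a_1$ and $a_0$ together subtract $s_{a_1}+1-s_{a_0}\ge1$. Each of the other $k-2$ edges subtracts at least $\eta$. ∎

**Lemma 4.** *(a) $\operatorname{Var}R(s)\ge p^{2-2s-o(1)}$.*

*(b) Under Assumption 4, uniformly in $s,t\in[\eta,1-\eta]$,*
$$\operatorname{Cov}\{W(s),W(t)\}=c_mV(s\vee t)+O(p^{2-s-t-c}),\tag{A.8}$$
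$$|\operatorname{Var}R(s)-V(s)|\le Cp^{2-2s-c}+p^{3+o(1)}\max_{i,j}\operatorname{Var}\bar h_{ij}(Z_j).\tag{A.9}$$
*Here $\bar h_{ij}(z)=E^*(h_e^{0,s}\mid Z_j=z)$ for the far pair $e$ with ends $i$ and $j$.*

*Proof.* There are at most $p^{2+o(1)}$ choices of $e=(i,j)$ and $e'=(i',j')$ that form only two clusters. For such a choice, let $U,U'$ be the linear statistics with shifts $u,u'$, and let $v,v'$ be their normalizers. Their correlation under $P^*$ is
$$\varrho=(vv')^{-1/2}\sum_kw_k^2\,E(Z_{ki}Z_{ki'})\,E(Z_{kj}Z_{kj'})\,\mathbb I(\Pi^uk=\Pi^{u'}k).$$
If $u\ne u'$, only the leftover rows contribute, so $\varrho=O(1/n)$. If $u=u'$ and $e\ne e'$, Assumption 4 and the Cauchy–Schwarz inequality give $|\varrho|\le1-\rho_0$.

We have $|U|+|U'|=\max_\pm|U\pm U'|$ and $\operatorname{Var}(U\pm U')\le2(1+|\varrho|)$. The expansion (A.2) applies to $U\pm U'$ with its own variance. Together with Lemma 1(a) and (b), this gives
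$$E^*h_e^{u,s}h_{e'}^{u',t}\le p^{o(1)}\min\big\{p^{-2(s\vee t)},\ p^{-(\sqrt s+\sqrt t)^2/(1+|\varrho|)}\big\}.\tag{A.10}$$
If $|\varrho|$ is bounded away from one, the right side is $O(p^{-s-t-c})$. Use the second bound when $|s-t|$ is small and the first otherwise.

(a) By (A.6), only two-cluster terms contribute to $\operatorname{Cov}\{R(s),W(s)\}$. The terms $E^*h_e^{0,s}h_{e'}^{0,s}$ are nonnegative, and those with $e=e'$ sum to $V(s)$. The subtracted terms have different shifts, so (A.10) bounds them without Assumption 4. Hence
$$\operatorname{Cov}\{R(s),W(s)\}\ge V(s)-O(p^{2-2s-c}).$$
Lemma 3(b) gives $\operatorname{Var}W(s)\le p^{2-2s+o(1)}$, and the Cauchy–Schwarz inequality finishes the proof.

(b) In (A.8), again only two-cluster terms contribute. Those with $(e,u)=(e',u')$ sum to $\{1+1/(m-1)\}V(s\vee t)$, and (A.10) bounds the rest.

In (A.9), the two-cluster terms are treated in the same way, and their products of means total at most $p^{2-4s+o(1)}$. Four-cluster terms vanish. There are at most $p^{3+o(1)}$ three-cluster terms. Each equals $\operatorname{Cov}\{\bar h_{ij}(Z_j),\bar h_{i'j'}(Z_{j'})\}$, where $j,j'$ are the ends in the shared cluster. ∎

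Let $B^u(s)$ be the sum of $M_{ij}^{(u)}\,\mathbb I(4s\ell<M_{ij}^{(u)}\le10\ell)$ over near pairs.

**Lemma 5.** *Suppose that $H_0$ holds or $u\ne0$. With probability tending to one, $T_n^{(u)}(s)=\sum_eh_e^{u,s}+B^u(s)$ for all $s$. Moreover,*
$$\|B^u(s)\|_2\le p^{1-s-\eta+o(1)},\qquad \sup_{\eta\le s\le1-\eta}p^{s-1}B^u(s)=o_P(p^{-\eta/2}).$$
*Under $H_0$, also $\|T_n^\circ(s)-R(s)\|_2\le p^{1-s-\eta+o(1)}$.*

*Proof.* The probability that some $M_{ij}^{(u)}$ exceeds $10\ell$ is at most $p^{-3+o(1)}$. The probability that some $Z_j\notin G_j$ is at most $p^{-9}$. This proves the first claim.

There are $p^{1+o(1)}$ near pairs, and each has an end within distance $H$ of at most $p^{o(1)}$ others. Decoupling the remaining products gives
$$EB^u(s)^2\le p^{o(1)}(p^{1-2s}+p^{2-4s})\le p^{2-2s-2\eta+o(1)}.$$
For the supremum, apply Markov's inequality on a grid of mesh $1/\ell$ and use that $B^u$ is nonincreasing. Finally, $T_n^\circ-R-B^0$ is at most $10\ell p^2$, and it vanishes when $Z_j\in G_j$ for all $j$. ∎

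### A.3. Proofs of the main results

**Proof of Theorem 1.** Apply Lemma 3(a) with $I=(4s\ell,10\ell]$, for which $\nu(I)\le p^{2-2s+o(1)}$. With Lemma 4(a), this gives, for fixed $k$,
$$\frac{|\kappa_k(R(s))|}{\{\operatorname{Var}R(s)\}^{k/2}}\le p^{1-s-\eta(k-1)+o(1)}.$$
The right side tends to zero for every $k>1+1/\eta$.

Theorem 1 of Janson (1988) states that variables with mean zero and variance one converge to $N(0,1)$ if all their cumulants beyond some fixed order tend to zero. So the standardized $R(s)$ is asymptotically normal. By Lemmas 4(a) and 5, $\|T_n^\circ(s)-R(s)\|_2^2=o\{\operatorname{Var}R(s)\}$, and $P\{T_n(s)=T_n^\circ(s)\}\to1$. This proves the first assertion.

Now suppose $\max EM_{ij}^3\le p^C$. For a large constant $A$, Hölder's inequality and Lemma 1(b) give
$$EM_{ij}^2\,\mathbb I(M_{ij}>10\ell)\le(A\ell)^2p^{-5+o(1)}+p^{2C/3}P(M_{ij}>A\ell)^{1/3}\le p^{-5+o(1)}.$$
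Thus $\|T_n(s)-T_n^\circ(s)\|_2\le p^{-1/2+o(1)}$, which proves the second assertion.

It remains to check the moment condition for Gaussian data. Write $(X_{ki},X_{kj})$ as a linear image of a standard normal vector $\zeta_k\in\mathbb R^2$. The density of $(\zeta_k-\bar\zeta)_{k\le50}$ is at most $C$ times the standard normal density on $\mathbb R^{100}$. With $a_k=(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)$, we have
$$2n_1\hat\theta_{ij1}\ge\sum_{l=1}^{25}(a_{2l-1}-a_{2l})^2.$$
Under the standard normal law, these 25 differences are independent quadratic polynomials with variance $2\theta_{ij1}\ge2\tau$. A Gaussian quadratic polynomial $\mathcal Q$ satisfies $P(|\mathcal Q|\le t\|\mathcal Q\|_2)\le Ct^{1/2}$ (Carbery and Wright, 2001). Hence $P(n_1\hat\theta_{ij1}\le y)\le Cy^{25/4}$, and so $E(n_1\hat\theta_{ij1})^{-6}\le C$. The Cauchy–Schwarz inequality gives $EM_{ij}^3\le Cn_1^6$, which is polynomial in $p$. ∎

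**Proof of Proposition 1(a).** Under Assumption 1A, choose $c_0\in(0,1]$ so that $\delta\ell=O(\Delta)$, where $\Delta=\ell^{-c_0}$. Integrating the tail in Lemma 1(c) gives
$$V(s)=\tilde\sigma^2(s)\{1+O(\Delta)\}\qquad\text{uniformly on }[\eta,1-\eta].\tag{A.11}$$
By Lemma 5, it suffices to show that the last term of (A.9) is $o\{\tilde\sigma^2(s)\}$.

By (A.4), $0\le\bar h_{ij}\le p^{-2s+o(1)}$. That term is therefore at most $p^{3-4s+o(1)}$, which suffices for $s>1/2$.

Under Assumption 1B, Lemma 2 gives, for $z\in G_j$,
$$\bar h_{ij}(z)=2\{1+O(\ell^2n^{-1/2})\}\int_{x_s}^\infty y^2\phi(y)\,dy+O(p^{-4}).$$
The term is then at most $p^{3-4s-\xi+o(1)}+o(1)$, which suffices for $s>(1-\xi)/2$. ∎

**Proof of Proposition 1(b).** Assumptions 2–5 clearly hold. The columns are i.i.d., so all the $G_j$ equal one set $G$, and all the $\bar h_{ij}$ equal one function $\bar h$. Each column lies in $p\{1-o(1)\}$ far pairs. The Hoeffding decomposition therefore gives
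$$\operatorname{Var}R(s)\ge\tfrac12p^3\operatorname{Var}\bar h(Z_1).\tag{A.12}$$
We bound the right side from below using a lattice correction of the kind found by Esseen (1945). Put
$$x=x_s,\qquad \phi_2(y)=y^2\phi(y),\qquad \psi(t)=t-\lfloor t\rfloor-\tfrac12,\qquad \omega=p^{-2\pi^2s\vartheta}.$$
Take $\vartheta<1/4$ so small that $\omega\ge n^{-1/10}$ for large $p$ and $12\pi^2s\vartheta<1-2s-\xi$.

*Step 1: reduction to a random walk.* Fix $z\in G\cap\{-1,0,1\}^N$ such that, in each sample, at least half its entries are nonzero and its mean is at most $\omega^2n^{-1/2}$ in absolute value. Let $N_z$ be its number of nonzero entries. For a random column $Z$, put
$$S=\sum_k\operatorname{sign}(w_k)z_kZ_k,\qquad Q=\sum_kz_k^2Z_k^2.$$
Then $Q$ is binomial with mean $\bar Q=(1-\vartheta)N_z$ and variance $\vartheta\bar Q$. Given $Q$, the variable $S$ is a sum of $Q$ independent signs.

By Hoeffding's inequality, the following hold outside an event of probability $p^{-10}$. The averages of $Z_k$, $z_kZ_k$, $z_k^2Z_k$ and $z_kZ_k^2$ in each sample are $O(\delta)$, and $Q=\bar Q\{1+O(\delta)\}$. Expanding the centered products then gives
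$$n_1(\hat\sigma_1-\hat\sigma_2)=S+O(\omega^2\sqrt\ell),\qquad n_1(\hat\theta_1+\hat\theta_2)=Q+O(\ell).$$
Consequently $|F(Z,z)-S/\sqrt Q|\le\epsilon$, where $\epsilon=C\omega^2\delta$. With $\Psi(y)=E\{(S^2/Q)\,\mathbb I(|S|>y\sqrt Q)\}$, it follows that
$$(1-\epsilon)^2\Psi(x+\epsilon)-O(p^{-4})\le\bar h(z)\le(1+\epsilon)^2\Psi(x-\epsilon)+O(p^{-4}).\tag{A.13}$$

*Step 2: the lattice term.* Let $y=x\pm\epsilon$ and $Q\asymp n$. For $j\equiv Q\pmod 2$ and $|j|\le\sqrt{20Q\ell}$, Stirling's formula gives
$$P(S=j\mid Q)=2Q^{-1/2}\phi(j/\sqrt Q)\{1+O(\ell^2/n)\}.$$
Larger values of $|j|$ contribute $O(p^{-4})$ to $\Psi$.

The points $j/\sqrt Q$ above $y$ are the midpoints of consecutive intervals of length $2Q^{-1/2}$. The first interval starts at $y-2Q^{-1/2}\psi\{(Q+y\sqrt Q)/2\}$. The midpoint rule and Stirling's formula together incur an error $O\{\ell^2\phi_2(x)/n\}$. Replacing $y$ by $x$ in the smooth terms costs $O\{\epsilon\phi_2(x)\}$. Hence
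$$\Psi(y)=2\int_x^\infty\phi_2+\frac{4\phi_2(x)}{\sqrt{\bar Q}}\left[E\psi\Big(\frac{Q+y\sqrt Q}2\Big)+o(\omega)\right].\tag{A.14}$$

*Step 3: averaging over $Q$.* When $Q=\bar Q\{1+O(\delta)\}$,
$$y\sqrt Q=x\sqrt{\bar Q}+\frac{x(Q-\bar Q)}{2\sqrt{\bar Q}}+O(\omega^2\sqrt\ell).$$
By the Berry–Esseen theorem, $y\sqrt Q$ is within Kolmogorov distance $O(\omega^2)$ of a variable $\mathcal N\sim N(x\sqrt{\bar Q},\,s\vartheta\ell)$.

The binomial probabilities are unimodal, so their alternating sums over intervals are $O(n^{-1/2})$. Thus each parity of $Q$ has probability $1/2+O(n^{-1/2})$, and the same normal approximation holds given either parity.

Both $y\sqrt Q$ and $\mathcal N$ lie in a window of length $O(\ell)$, except with probability $O(p^{-10})$. On this window, $\psi(t/2)$ and $\psi\{(t+1)/2\}$ have variation $O(\ell)$, and their sum is $\psi(t)$. Integration by parts and the Fourier series of $\psi$ give
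$$E\psi\Big(\frac{Q+y\sqrt Q}2\Big)=\tfrac12E\psi(\mathcal N)+O(\ell\omega^2)=-\sum_{k\ge1}\frac{\omega^{k^2}}{2\pi k}\sin\big(2\pi kx\sqrt{\bar Q}\big)+O(\ell\omega^2).$$
Combining this with (A.13) and (A.14), we obtain, uniformly in $z$,
$$\bar h(z)=2\int_x^\infty\phi_2-\frac{2\omega\phi_2(x)}{\pi\sqrt{\bar Q}}\Big\{\sin\big(2\pi x\sqrt{\bar Q}\big)+o(1)\Big\}.\tag{A.15}$$

*Step 4: the variance.* Now let $z=Z_1$ be random, so that $N_z$ is binomial. As in Step 3, $x\sqrt{\bar Q}$ is within Kolmogorov distance $O(\omega^2)$ of a normal variable with variance of order $\ell$. It is therefore asymptotically uniform modulo one. So the sine in (A.15) exceeds $1/2$, and falls below $-1/2$, each with probability tending to $1/3$.

With probability tending to one, at least half the entries in each sample are nonzero. Given any such pattern of zeros, the two conditions on the means in Step 1 hold with probability at least $c\omega^4$, by the local limit formula in Step 2. Since $P(Z_1\notin G)\le p^{-10}$, (A.15) yields
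$$\operatorname{Var}\bar h(Z_1)\ge c\,\omega^6p^{-4s}/n.$$
By (A.12) and Lemma 5, $\sigma_n^2(s)/\tilde\sigma^2(s)\ge p^{1-2s-\xi-12\pi^2s\vartheta-o(1)}\to\infty$. ∎

**Proof of Theorem 2.** By Lemma 5, we may replace $T_n(s)-\hat\mu(s)$ by $W(s)$. Consider the variables $W(s_a)/\{c_mV(s_a)\}^{1/2}$. Their means tend to zero. By (A.8) and $V(s)=p^{2-2s+o(1)}$, their covariance matrix tends to $I_k$. By Lemma 3(b), their joint cumulants of each order at least three tend to zero. They therefore converge to $N(0,I_k)$.

For $u\ne0$, the sum $\sum_e(h_e^{u,s})^2$ has mean $V(s)+o(1)$. By Lemma 3(a), its variance is at most $p^{2-2s+o(1)}\Lambda_s=o\{V(s)^2\}$. With probability tending to one, the other terms of $\hat\sigma^2(s)$ total at most $C\ell\max_{u\ne0}B^u(s)=o_P\{V(s)\}$. Hence $\hat\sigma^2(s)/\{c_mV(s)\}\to1$ in probability. ∎

**Proof of Theorem 3.** By Lemma 5, we may again replace $T_n-\hat\mu$ by $W$. Divide $[s_*,s^*]$ into $D=\lceil\ell^2\rceil$ equal cells. On each cell, $\tilde\sigma$ changes by a factor $1+O(1/\ell)$. Recall $\Delta$ from (A.11), and note that $a_p\Delta^{1/4}\to0$.

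*Step 1: oscillation within a cell.* Fix a cell $[s',s'']$ and put $\sigma=\tilde\sigma(s')$. The measure $\nu$ has mass at most $p^2/2$. So there are points $s'=t_0<\dots<t_J=s''$, with $J\le p^2$, such that each open interval $I_l=(4t_{l-1}\ell,4t_l\ell)$ has $\nu(I_l)\le1$. For $t_{l-1}\le s<t_l$,
$$|W(s)-W(t_{l-1})|\le\sum_u\sum_eM_e^{(u)}\,\mathbb I(M_e^{(u)}\in I_l)\,\mathbb I(\mathcal G_e).$$
By Lemma 3(a), the right side has $L^k$ norm at most $p^{-\eta+o(1)}\sigma$ for each fixed $k$. By Markov's inequality with $k$ large, with probability tending to one it is at most $p^{-\eta/2}\sigma$ for all $l$ in all cells.

For $i<j$, put $y_{ij}=\{V(t_i)-V(t_j)\}/\sigma^2$, which is at most $C\Delta$ by (A.11). Express moments through cumulants and use (A.8) and Lemma 3(b). For fixed even $k\ge4$, this gives
$$E\Big|\frac{W(t_j)-W(t_i)}\sigma\Big|^k\le C_k(y_{ij}^{k/2}+p^{-ck})\le C_k\{\Delta^{k/4-1}y_{ij}+(j-i)p^{-ck/2}\}^2,$$
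where $c$ does not depend on $k$. The expression in braces is additive over adjacent intervals.

Theorem 10.2 of Billingsley (1999) states that if $E|S_j-S_i|^k\le(\sum_{i<l\le j}u_l)^2$ for all $i<j$, with $u_l\ge0$, then $P(\max_j|S_j-S_0|\ge y)\le C_ky^{-k}(\sum u_l)^2$. For large $k$, it follows that
$$P\Big\{\max_j|W(t_j)-W(s')|\ge\Delta^{1/4}\sigma\Big\}\le C_k\Delta^{k/4}=o(1/D).$$
Let $\mathbf W\in\mathbb R^D$ have coordinates $W(s')/\{c_m^{1/2}\tilde\sigma(s')\}$, where $s'$ runs over the left ends of the cells. We have shown that
$$\mathcal V_n=\{1+O(1/\ell)\}\max_l\mathbf W_l+O_P(\Delta^{1/4}).\tag{A.16}$$

*Step 2: Gaussian comparison.* Let $\mathbb B$ be a standard Brownian motion, and let $\mathbf W'$ have coordinates $\mathbb B\{V(s')\}/\tilde\sigma(s')$. By (A.8) and Lemma 3(b), the joint cumulants of $\mathbf W$ and $\mathbf W'$ of each order $k\le K$ differ by at most $\varepsilon^k$, where $\varepsilon=p^{-c}$.

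We use the classical Gram–Charlier identity. As formal power series, $Ee^{t\cdot\mathbf W}$ equals $Ee^{t\cdot\mathbf W'}$ times the exponential of the series of cumulant differences. A set of size $j$ has at most $j!$ partitions. Comparing coefficients therefore gives, for any polynomial $\mathcal P$ of degree at most $K$,
$$|E\mathcal P(\mathbf W)-E\mathcal P(\mathbf W')|\le\sum_{j\ge1}\varepsilon^j\sum_{l_1,\dots,l_j}|E\,\partial_{l_1}\cdots\partial_{l_j}\mathcal P(\mathbf W')|.\tag{A.17}$$
Taking $\mathcal P(w)=w_l^K$ and using $K\varepsilon\to0$, we get $E\mathbf W_l^K\le(CK)^{K/2}$.

Put $\Theta=\ell^4$, and let $\zeta_1,\dots,\zeta_D$ be i.i.d. with density $(1-\cos t)/(\pi t^2)$. For $y\in\mathbb R$, define
$$\Upsilon(w)=\prod_{l=1}^DP(w_l+\zeta_l/\Theta\le y).$$
The characteristic function of $\zeta_l$ is $(1-|t|)_+$. So each partial derivative of $\Upsilon$ of order $j$ is bounded by $\Theta^j$.

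Let $\mathcal P$ be the Taylor polynomial of $\Upsilon$ at zero of degree $K-1$. The remainder is at most $(\Theta\|w\|_1)^K/K!$. At both $\mathbf W$ and $\mathbf W'$, its expectation is at most $(C\Theta D/\sqrt K)^K\to0$.

Applying Taylor's formula to the derivatives of $\Upsilon$ gives, for $1\le j<K$,
$$|E\,\partial_{l_1}\cdots\partial_{l_j}\mathcal P(\mathbf W')|\le\Theta^j\Big\{1+\Big(\frac{C\Theta D}{\sqrt{K-j}}\Big)^{K-j}\Big\}\le(C\Theta^2D)^j.$$
In the last step, the braces are at most $2$ when $j\le K/2$, and $K-j\le j$ otherwise. The right side of (A.17) is thus at most $\sum_{j\ge1}(C\varepsilon\Theta^2D^2)^j\to0$.

Hence $E\Upsilon(\mathbf W)-E\Upsilon(\mathbf W')\to0$ uniformly in $y$. Also $P(\max_l|\zeta_l|>\Theta/\ell)\le C/\ell$. Therefore, uniformly in $y$,
$$P(\max_l\mathbf W'_l\le y-2/\ell)-o(1)\le P(\max_l\mathbf W_l\le y)\le P(\max_l\mathbf W'_l\le y+2/\ell)+o(1).\tag{A.18}$$

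*Step 3: the Gaussian maximum.* For $s$ in the cell $[s',s'']$, (A.11) gives $|\tilde\sigma^2(s)-V(s')|\le C\Delta\tilde\sigma^2(s')$. By the reflection principle and a union bound over the cells,
$$\sup_{s_*\le s\le s^*}\frac{\mathbb B\{\tilde\sigma^2(s)\}}{\tilde\sigma(s)}=\{1+O(1/\ell)\}\max_l\mathbf W'_l+O_P(\Delta^{1/4}).\tag{A.19}$$
Darling and Erdős (1956) proved that, as $L\to\infty$,
$$(2\log L)^{1/2}\sup_{1\le t\le e^L}\frac{\mathbb B(t)}{\sqrt t}-2\log L-\tfrac12\log\log L+\tfrac12\log(4\pi)$$
converges to the standard Gumbel law. By Brownian scaling, this applies to the left side of (A.19) with
$$L=\log\{\tilde\sigma^2(s_*)/\tilde\sigma^2(s^*)\}=2(s^*-s_*)\ell+O(1).$$
Substituting this value gives the constants $a_p$ and $b_p$. The theorem follows from (A.16), (A.18) and (A.19). ∎

**Proof of Proposition 2.** Since $r>\rho(\beta)$, there is an $s\in(0,1)$ with
$$1-\beta-(\sqrt s-\sqrt r)_+^2>(1-s)/2.\tag{A.20}$$
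If $r<1/4$, take $s=4r$ and use $\rho(\beta)\ge\beta-1/2$. If $r\ge1/4$, then $(1-\sqrt r)_+^2<1-\beta$, so any $s$ close to one will do. Let $[s_*,s^*]$ contain this $s$.

By mixing, the covariances of far pairs are $O(p^{-K})$, so all the signal pairs are near. Let $A_n$ count the signal pairs with $M_{ij}>4s\ell$. Lemma 1(d) and (A.20) give $EA_n\ge p^{1-s+c}$. Decoupling as in Lemma 5 gives $\operatorname{Var}A_n\le p^{o(1)}EA_n$. So $A_n\ge EA_n/2$ with probability tending to one.

For large $p$, we have $T_n(s)\ge R(s)+A_n$. By Lemma 5 for $u\ne0$, with probability tending to one,
$$T_n(s)-\hat\mu(s)\ge A_n+W(s)-\max_{u\ne0}B^u(s).$$
By Lemmas 3(b) and 5, the last two terms are $O_P(p^{1-s+o(1)})$. Hence $\mathcal V_n\ge p^{c/2}$ with probability tending to one, while the critical value in (4.1) is $O(\sqrt{\log\ell})$. ∎
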